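# Learning to Design Information for a Patient Receiver

Claude

*Autonomous unpublished manuscript*

**Abstract.** An information designer repeatedly faces a strategic receiver whose belief she does not know. Existing no-regret algorithms need the receiver to be impatient, and impatience has been regarded as necessary, as it is in pricing. We show that it is unnecessary when the receiver maximizes expected payoff under his own belief. Against a fully patient receiver, the minimax regret relative to the static persuasion benchmark is $\Theta(\sqrt{T/\log T})$. The same rate holds when the receiver learns from an unknown and possibly misspecified prior. We also characterize the dynamic benchmark for a patient receiver and attain it with bounded regret at every fixed belief, although no sublinear bound holds uniformly over beliefs. For a receiver with discount factor $1-1/H$, we obtain static regret $O(\sqrt{H\log H}+\log T)$.

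## 1 Introduction

An information designer (she) needs to know the belief of a receiver (he) in order to persuade him. When they meet repeatedly, she can try to infer that belief from his actions, and he can distort his actions to mislead her. Consider a platform that tells a business client, request by request, whether a paid service is likely to work. A client who looks skeptical gets more informative advice, so every client would like to look skeptical.

Li and Lin (2026) control this manipulation by delay: the designer uses an observation only after the receiver has discounted its consequences. For discount factor $\gamma$ and $H=1/(1-\gamma)$, their regret over $T$ periods is $O(H\log^2T)$. By treating the receiver's belief as a buyer's private value, they also derive a lower bound of order $\min\{H,T\}$. That bound is linear in $T$ for a patient receiver.

Must the designer give up on a receiver who is as patient as she is? We show that she need not. A belief, unlike a private value, makes predictions that can be checked. The designer can therefore offer bets on future states, collecting the stakes in obedience and paying the prizes in information. The reduction to pricing leaves out these bets because it requires all receiver types to forecast future signals in the same way (Remark 1).

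Our first main result is that the minimax static regret against a patient receiver is
$$\Theta\big(\sqrt{T/\log T}\big)$$
(Theorems 1 and 4). This is below the $\sqrt T$ rate of empirical estimation. The upper bound is uniform over all priors that the receiver may hold about the state distribution. It thus covers receivers who learn, a case that Li and Lin leave open.

Our second main result concerns the dynamic benchmark, the best payoff available to a designer who knows the belief. Up to a constant, it is her first-best payoff whenever a patient receiver's fixed belief differs from the truth. It is her optimum under individual rationality when his belief is correct. One algorithm attains both values (Theorem 2). The table summarizes the regret against a fully patient receiver.

| Benchmark | Each fixed belief | Worst case over beliefs |
|---|---|---|
| Static | $O(1)$ | $\Theta(\sqrt{T/\log T})$ |
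| Dynamic | $O(1)$ | $\Theta(T)$ |

Third, for every $\gamma<1$ we reduce the static regret from $O(H\log^2T)$ to $O(\sqrt{H\log H}+\log T)$ (Theorem 3).

The main algorithm has two phases. In the first, the designer asks for her favorite actions and promises full information if the states ever contradict her distribution. The receiver leaves this phase only when he puts substantial weight near the truth.

The second phase handles small disagreements, which no test detects reliably. Lottery tickets insure receivers who expect to do badly, and a side bet collects a fee from receivers whose beliefs are noticeably wrong. The tickets pay on events of polynomially small probability. A belief error of order $1/\sqrt{T\log T}$ already changes the probability of such an event by a constant factor, and this determines the rate.

### 1.1 Related Work

The single-period game is Bayesian persuasion (Kamenica and Gentzkow, 2011) with heterogeneous priors (Alonso and Câmara, 2016). Kosterina (2022) studies an unknown belief in a one-shot game. Zu, Iyer and Xu (2021), Li and Lin (2025) and Pan et al. (2026) study learning with myopic receivers. The closest paper is Li and Lin (2026). We take from it the setting, the two benchmarks, the punishment by withheld information, and the delayed threshold queries of Section 5.

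When an agent's private information concerns preferences, patience is a real obstacle. Amin, Rostamizadeh and Syed (2013) prove a pricing lower bound linear in the buyer's effective horizon, and Zuo (2026) shows that this rate is tight for menus. Haghtalab et al. (2022) develop the delay method. Ananthakrishnan et al. (2024) prove an impossibility result for two patient players, while Albert et al. (2025) find that a dynamic policy can still improve on a static one. Our results show that beliefs behave differently from preferences in this respect.

Screening by bets is a classical idea (Crémer and McLean, 1988). Eliaz and Spiegler (2005) screen non-common priors with speculative contracts. Adrian and Westerfield (2009) shift pay toward events that the agent overweights, and Olszewski and Pęski (2011) use contracts to test forecasters. Information serves as a reward in Ball (2023) and Zhao et al. (2024), and block-by-block statistical reviews appear in Radner (1985). Our contribution is the optimal regret when there is no money, the belief is unknown, and the receiver can walk away in any period.

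Our tickets use standard betting martingales (Shafer and Vovk, 2001), and Lemma 6(a) is a standard posterior concentration argument (Schwartz, 1965). The scale $1/\sqrt{n\log n}$ also arises in estimating $\ell_1$ distance (Jiao, Han and Weissman, 2018).

## 2 Models and Preliminaries

### 2.1 Models

**Single-period game.** There are finite sets of states $\Omega$ and actions $A$, with $d=|\Omega|$. The designer's and receiver's payoffs are $u,v:A\times\Omega\to[0,1]$. The designer knows $u$, $v$ and the true state distribution $\mu_D$. For a belief $\theta\in\Delta(\Omega)$, write $\varepsilon(\theta)=\|\theta-\mu_D\|_1$.

A *rule* is a map $x:\Omega\to\Delta(A)$. The designer's payoff and the receiver's *loss* under a rule are
$$U(x)=\sum_{\omega,a}\mu_D(\omega)x(a|\omega)u(a,\omega),\qquad L(x,\theta)=\sum_{\omega,a}\theta(\omega)x(a|\omega)\Big[\max_{a'}v(a',\omega)-v(a,\omega)\Big].$$
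Let $L_0(\theta)$ be the loss of an uninformed receiver, that is, the minimum of $L(x,\theta)$ over constant rules. We use three optimal values.

- $U_{\rm BP}(\theta)$ maximizes $U$ over *persuasive* rules, those with $\sum_\omega\theta(\omega)x(a|\omega)[v(a,\omega)-v(a',\omega)]\ge0$ for all $a,a'$.
- $U_{\rm IR}(\theta)$ maximizes $U$ over *individually rational* rules, those with $L(x,\theta)\le L_0(\theta)$.
- $U_{\rm FB}$, the first best, maximizes $U$ over all rules.

Clearly $U_{\rm BP}(\theta)\le U_{\rm IR}(\theta)\le U_{\rm FB}$.

**$T$-period learning process.** The states $\omega_1,\dots,\omega_T$ are i.i.d. from $\mu_D$. The designer commits to an algorithm that chooses each period's signaling scheme from past schemes, signals, actions and public coin tosses. The signal set $\Omega\times A$ suffices for us. The receiver sees the scheme and the signal, and then takes an action $a_t$.

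The receiver believes that a distribution $\theta$ was drawn from a prior $\Pi$ and that the states are i.i.d. from $\theta$. The designer does not know $\Pi$. The receiver has a *fixed belief* $\mu_R$ if $\Pi$ is the point mass at $\mu_R$.

He maximizes the expectation, under his own belief, of $\sum_t w_tv(a_t,\omega_t)$, where $w_t=\gamma^{t-1}$ and $\gamma\in(0,1]$. We call him *patient* if $\gamma\ge1-1/T$, in which case every $w_t$ lies in $[1/3,1]$. The designer's payoff is $\mathcal U_T=\mathbb E_D\sum_tu(a_t,\omega_t)$, where $\mathbb E_D$ is expectation under the true distribution. All our bounds hold for every selection of best responses.

**Remark 1.** Li and Lin (2026) assume that the receiver believes states are drawn from $\mu_R$, but their $T$-period objective does not name the law that generates future signals. Their lower bound (Theorem 4, through Claim 1) needs a receiver who imitates another type to face the same distribution of future schemes as that type.

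This holds if every type forecasts signals with $\mu_D$ and uses $\mu_R$ only to evaluate single-period payoffs. Our results do not apply to such a receiver. For a receiver who uses one belief for both purposes, the step can fail once the algorithm reacts to realized signals. Theorem 1 shows that the conclusion then fails as well, including on the instances used in their proof.

**Benchmarks and regrets.** Let $\Pi_t$ be the posterior given $\omega_1,\dots,\omega_t$, and let $\mu_t$ be the mean of $\Pi_{t-1}$. The *static regret* is
$$\mathrm{Reg}^{\rm static}=\mathbb E_D\sum_{t=1}^TU_{\rm BP}(\mu_t)-\mathcal U_T.$$
For a fixed belief, the benchmark is $T\,U_{\rm BP}(\mu_R)$. In general, it is the payoff from optimal one-shot persuasion in every period when past states are public and the designer knows the receiver's current belief.

For a fixed belief $\mu_R$, the *dynamic benchmark* $\mathcal U_T^{**}(\mu_R)$ is the supremum of $\mathcal U_T$ over all algorithms and best responses. The *dynamic regret* is $\mathcal U_T^{**}(\mu_R)-\mathcal U_T$. It is at least the static regret.

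### 2.2 Regularity Assumptions

We use the regularity conditions of Li and Lin (2026). The last is needed only in Section 5.

**Assumption 1.** For a known $p_0>0$, both $\mu_D$ and the support of $\Pi$ lie in $\mathcal P=\{\theta:\min_\omega\theta(\omega)\ge p_0\}$.

**Assumption 2.** Each state $\omega$ has an action $a^*_\omega$ that the receiver prefers to every other action by at least $G>0$. These actions are not all equal.

**Assumption 3.** Each action $a$ has a belief $\nu_a$ at which the receiver prefers it to every other action by at least $D>0$.

Constants, including those in $O(\cdot)$, depend only on $(\Omega,A,u,v,\mu_D,p_0)$. They never depend on $T$, $\gamma$ or the receiver's belief. By Assumption 1, a best response is optimal after every history that has positive true probability.

Let $x_{\rm full}$ be the rule that picks $a^*_\omega$. Let $x_{\rm IR}$ and $x_{\rm FB}$ attain $U_{\rm IR}(\mu_D)$ and $U_{\rm FB}$. Put $g=p_0G$ and $\Delta=U_{\rm FB}-U_{\rm IR}(\mu_D)$.

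**Lemma 1.** For every $\theta\in\mathcal P$,
$$L_0(\theta)\ge g,\qquad L(x_{\rm IR},\theta)\le L_0(\theta)+\varepsilon(\theta),\qquad U_{\rm IR}(\theta)\le U_{\rm IR}(\mu_D)+\varepsilon(\theta)/g.$$

*Proof.* Every action loses at least $G$ in some state, which gives the first claim. The function $L(x,\cdot)-L_0(\cdot)$ is 1-Lipschitz in $\ell_1$, which gives the second.

For the third, we may assume $\varepsilon(\theta)\le g$. If $x$ is individually rational under $\theta$, then $L(x,\mu_D)\le L_0(\mu_D)+\varepsilon(\theta)$. Mixing in $x_{\rm full}$ with weight $\varepsilon(\theta)/g$ makes it individually rational under $\mu_D$ and lowers $U$ by at most that weight. ∎

If $L(x_{\rm IR},\mu_D)=0$, then $x_{\rm IR}=x_{\rm full}$ and its constraint is slack, so $U(x_{\rm full})=U_{\rm FB}$. Revealing every state is then optimal, and all our upper bounds are trivial. We therefore assume that
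$$\ell=\min\{g,\ p_0L(x_{\rm IR},\mu_D)\}>0.$$
Both $L(x_{\rm IR},\theta)$ and $L_0(\theta)$ are then at least $\ell$ on $\mathcal P$.

## 3 No Regret Against the Static Benchmark with a Patient Receiver

The receiver is patient in this section and the next.

### 3.1 Bets Paid in Information

The designer uses three operations.

- To *recommend by* $x$ is to send the signal $(\omega_t,a)$ with $a\sim x(\cdot|\omega_t)$. The receiver *obeys* if he plays $a$.
- To *release* the receiver is to recommend by $x_{\rm full}$ in all remaining periods, whatever he does. He then always obeys.
- To *punish* him is to send no information in all remaining periods.

Recommendations reveal the state, so the algorithm can settle bets from the signals alone.

**Tickets.** Take $n\ge2$ periods with states $\omega_1,\dots,\omega_n$, and put
$$b=\tfrac13\sqrt{\ln n/n},\qquad W_\omega=\prod_{i=1}^n\Big(1+b\big(\mathbb 1[\omega_i=\omega]-\mu_D(\omega)\big)\Big).$$
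A *ticket of size* $\alpha$ on these periods is settled after the last of them. It wins with probability $\min\{1,\frac\alpha d\sum_\omega W_\omega\}$.

**Lemma 2.** Under $\mu_D$, a ticket wins with probability at most $\alpha$. Under $\theta$, it wins with probability at least
$$\tfrac12\min\Big\{\frac{\alpha\,\varepsilon(\theta)\sqrt{n\ln n}}{6d^2},\ n^{-1/8}\Big\}.$$
If $\alpha=1/\sqrt{n\ln n}$ and $n\ge n_0(d)$, it wins under every $\theta$ with probability at least $\varepsilon(\theta)/(12d^2)$.

*Proof.* See Appendix A.1. ∎

One cheap ticket thus compensates every receiver at least in proportion to his disagreement with the designer.

**Calendars.** Set
$$\eta_2=\frac g{432d^2},\qquad\kappa=\frac{\ell\eta_2}{12},\qquad\eta_1=\frac\kappa{12}.$$
Let $K$ be a constant large enough that every block below has length at least $n_0(d)$ and that the finitely many inequalities marked "for large $K$" hold.

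For $\eta\in\{\eta_1,\eta_2\}$, the *$\eta$-calendar* divides the remaining time as follows. While $r\ge K$ periods remain, the next $\lfloor\eta r\rfloor$ periods form a *block*. The periods left over form the *tail*. For large $K$, a calendar of at least $K$ periods has two properties.

- **(C1)** A block that starts with $r$ periods remaining has length between $\eta r/2$ and $\eta r$. These values of $r$ therefore decrease geometrically. The tail has between $K/2$ and $K$ periods.
- **(C2)** Suppose $r$ periods remain at the start of a period $t$ before the tail. Within $3\eta r$ periods, either a block that starts at or after $t$ is completed, or the tail begins. If $r\ge2K$, the former happens, and that block has length at least $\eta r/4$.

For (C2), note that a block in progress has length at most $\eta r/(1-\eta)\le2\eta r$.

> **Algorithm 1.**
>
> **Phase I.** Use the $\eta_1$-calendar and recommend by $x_{\rm FB}$. After a block of length $n$, release the receiver if the block's empirical state distribution is at $\ell_1$ distance more than $d\sqrt{\ln n/n}$ from $\mu_D$. Release him in any case when the tail begins. If he disobeys before release, go to Phase II.
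>
> **Phase II.** Let $\tau$ be the number of periods left. If $\tau<2K$, release him. Otherwise start an $\eta_2$-calendar and set $P=\lceil\tau^{3/4}\rceil$.
>
> *(a) Side bet.* Recommend by $x_{\rm FB}$ until he has obeyed $P$ times (he *accepts*) or disobeyed once (he *declines*). If he accepts, he gets a ticket of size $\Delta P/(2\tau)$ on the rest of the first block. If it wins, $x_{\rm full}$ replaces $x_{\rm IR}$ throughout the second block.
>
> *(b) Insurance.* In all later periods, recommend by $x_{\rm IR}$ and punish any disobedience. Every block after the first carries a ticket of size $1/\sqrt{n\ln n}$, where $n$ is its length. Release him when one of these tickets wins or when the tail begins.

By Hoeffding's inequality, the empirical distribution $\hat\theta$ of $n$ draws from $\theta$ satisfies
$$\Pr\nolimits_\theta\Big[\|\hat\theta-\theta\|_1>d\sqrt{\ln n/n}\Big]\le 2d/n^2.\tag{1}$$

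### 3.2 What the Strategic Receiver's Choices Reveal

**Lemma 3.** A best-responding receiver never disobeys in part (b).

*Proof.* Fix $\theta\in\mathcal P$, and suppose he has just obeyed in period $t-1$ of part (b). Let $x_k$ be the rule in force in period $k$ if he keeps obeying. Conditionally on the history, define
$$Z_t=\mathbb E_\theta\sum_{k\ge t}w_k\big[L_0(\theta)-L(x_k,\theta)\big].$$
We show that $Z_t\ge2$ by backward induction. Let $r=T-t+1$, so $r\ge K/2$. If he has been released, then $Z_t\ge gr/3\ge2$ for large $K$.

Otherwise, let $t'>t$ be the period following the first block that starts at or after $t$. If there is no such block, let $t'$ be the first period of the tail. By (C2) and Lemma 1, the periods before $t'$ contribute at least $-3\eta_2r\,\varepsilon(\theta)$.

By Lemma 2, he is released by the start of period $t'$ with probability at least $\varepsilon(\theta)/(12d^2)$. In that case the periods from $t'$ on contribute at least $gr/6\ge2+gr/12$ for large $K$. In the other case they contribute at least 2 by induction. Hence
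$$Z_t\ge2+\frac{\varepsilon(\theta)}{12d^2}\cdot\frac{gr}{12}-3\eta_2r\,\varepsilon(\theta)=2.$$

Disobeying in period $t-1$ gains at most 1. After it, every strategy loses at least $L_0(\theta)$ per period. So obeying forever is strictly better for every $\theta$, and therefore under every posterior. ∎

**Lemma 4.** There is a constant $B$ with the following property. If the receiver leaves Phase I in period $s$ and $\tau=T-s\ge2K$, then
$$\Pi_s\Big(\varepsilon(\theta)\le B\sqrt{\ln\tau/\tau}\Big)\ge1/B.$$

*Proof.* First consider leaving. For large $K$, the first block of Phase II has at least $\eta_2\tau/4$ periods after its first $P$. In each of them, he is either punished or given a recommendation by $x_{\rm IR}$. He can disobey at most one such recommendation. So for every $\theta$ and every continuation strategy, his expected discounted loss is at least $\ell\eta_2\tau/12-1=\kappa\tau-1$.

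Now consider obeying forever. By (C2), a fresh block of length $n\ge\eta_1\tau/4$ ends within $3\eta_1\tau=\kappa\tau/4$ periods. Let $\mathcal N=\{\theta:\varepsilon(\theta)\le2d\sqrt{\ln n/n}\}$. If $\theta\notin\mathcal N$, then by (1) this block fails to release him with probability at most $2d/n^2$.

Leaving can therefore be optimal only if
$$\kappa\tau-1\le1+\kappa\tau/4+2d\tau/n^2+\tau\,\Pi_s(\mathcal N).$$
For large $K$, this gives $\Pi_s(\mathcal N)\ge\kappa/2$. Take $B=\max\{2/\kappa,\ 4d/\sqrt{\eta_1}\}$. ∎

**Lemma 5.** Suppose $\Delta>0$. There is a constant $B$ such that, if the receiver declines the side bet in period $s'$, then
$$\int\min\big\{\varepsilon(\theta)\sqrt{\tau\ln\tau},\ \tau^{1/8}\big\}\,d\Pi_{s'}(\theta)\le B.$$

*Proof.* Compare declining now with obeying until he has accepted. By Lemma 3, he obeys afterwards in both cases. The insurance tickets are the same in both cases, and none is settled before the second block ends.

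Accepting thus costs at most $P\le2\tau^{3/4}$, and its only other effect is the chance of the prize. The second block has at least $\eta_2\tau/4$ periods, so the prize is worth at least $\kappa\tau$.

The ticket has size at least $\Delta\tau^{-1/4}/2$ and covers between $\eta_2\tau/4$ and $\tau$ future periods. By Lemma 2, it wins under $\theta$ with probability at least
$$c\,\tau^{-1/4}\min\big\{\varepsilon(\theta)\sqrt{\tau\ln\tau},\ \tau^{1/8}\big\}$$
for a constant $c>0$. Declining is therefore optimal only if the integral is at most $2/(c\kappa)$. ∎

The next lemma turns these two inferences into bounds on all future beliefs. Write $R(T)=\sqrt{T/\ln(eT)}$, which is increasing for $T\ge1$.

**Lemma 6.** Let $\Pi$ be any prior on $\mathcal P$, let $\tau\ge3$ and $B\ge1$, and draw the states from $\mu_D$. Put $X=\sum_{t=0}^{\tau-1}\int\varepsilon\,d\Pi_t$. The following hold with a constant $C$ that depends only on $B$, $d$ and $p_0$.

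(a) If $\Pi(\varepsilon\le B\sqrt{\ln\tau/\tau})\ge1/B$, then $X\le C\sqrt{\tau\ln\tau}$ with probability at least $1-2d/\tau$.

(b) If $\int\min\{\varepsilon\sqrt{\tau\ln\tau},\tau^{1/8}\}\,d\Pi\le B$, then $\mathbb E_DX\le C\,R(\tau)$.

*Proof.* See Appendix A.2. ∎

### 3.3 The $O(\sqrt{T/\log T})$ Regret Bound

**Theorem 1.** Under Assumptions 1 and 2, for every $\gamma\ge1-1/T$ and every prior $\Pi$, Algorithm 1 satisfies
$$\mathrm{Reg}^{\rm static}\ \le\ \mathbb E_D\sum_{t=1}^TU_{\rm IR}(\mu_t)-\mathcal U_T\ \le\ O\big(\sqrt{T/\log T}\big).$$

*Proof.* By Lemma 3, the receiver is never punished and disobeys at most twice. The rule $x_t$ is chosen before $\omega_t$ is drawn, so the middle expression is at most
$$2+\mathbb E_D\sum_t\big[U_{\rm IR}(\mu_t)-U(x_t)\big].$$
We bound this sum over three groups of periods.

*Periods after release.* Each contributes at most 1, so it suffices to count them. Consider a block of length $n$ that starts with $r$ periods remaining.

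- In Phase I, it causes at most $2dr/n^2=O(1/r)$ released periods in expectation, by (1).
- In Phase II, it causes at most $r/\sqrt{n\ln n}=O(R(r))$, by Lemma 2.

The values of $r$ decrease geometrically. Summing separately over $r\ge\sqrt T$ and $r<\sqrt T$ gives $O(R(T))$. A tail or a short Phase II adds at most $2K$.

*Other periods of Phase I.* Here $U(x_t)=U_{\rm FB}$, so the contribution is nonpositive.

*Other periods of Phase II.* Condition on the history up to the period $s$ in which he leaves Phase I, with $\tau=T-s\ge2K$. By Lemma 1, period $t$ contributes at most

- $\min\{\Delta,\ \varepsilon(\mu_t)/g\}$ if $x_t=x_{\rm IR}$;
- $\min\{0,\ \varepsilon(\mu_t)/g-\Delta\}$ in part (a);
- $1$ if it is a prize period.

If $\Delta=0$, there is no prize and the total is nonpositive. So assume $\Delta>0$. By convexity, $\varepsilon(\mu_t)\le\int\varepsilon\,d\Pi_{t-1}$.

If he declines in period $s'$, the total is at most $\sum_{t>s'}\varepsilon(\mu_t)/g$. By Lemma 5 and Lemma 6(b), applied to $\Pi_{s'}$, its conditional expectation is $O(R(\tau))$.

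If he accepts, the total is at most $X'/g-\Delta P+\tau\,\mathbb 1[\text{the side bet wins}]$, where $X'=\sum_{t>s}\varepsilon(\mu_t)$. Given acceptance, the last term has expectation at most $\Delta P/2$. This case therefore contributes at most
$$\mathbb E_D\big(X'/g-\Delta P/2\big)^+.$$
By Lemma 4 and Lemma 6(a), applied to $\Pi_s$, we have $X'\le C\sqrt{\tau\ln\tau}$ except with probability $2d/\tau$. We always have $X'\le2\tau$. Since $P\ge\tau^{3/4}$, the expectation is $O(1)$. ∎

## 4 Characterizing and Attaining the Dynamic Benchmark

Let **Algorithm 2** be Algorithm 1 with part (a) and all tickets removed. Its second phase recommends by $x_{\rm IR}$, punishes disobedience, and releases the receiver when the tail begins.

**Theorem 2.** Under Assumptions 1 and 2, let the receiver be patient with fixed belief $\mu_R$, and put $\varepsilon=\varepsilon(\mu_R)$. The payoff $\mathcal U_T$ of Algorithm 2 satisfies
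$$T\,U_{\rm FB}-O\big(\varepsilon^{-2}\log(4/\varepsilon)\big)\le\mathcal U_T\le\mathcal U_T^{**}(\mu_R)\le T\,U_{\rm FB}\qquad\text{if }\mu_R\ne\mu_D,$$
$$T\,U_{\rm IR}(\mu_D)-O(1)\le\mathcal U_T\le\mathcal U_T^{**}(\mu_R)\le T\,U_{\rm IR}(\mu_D)\qquad\text{if }\mu_R=\mu_D.$$
In particular, its dynamic regret is bounded in $T$ at every fixed belief.

*Proof.* As in Theorem 1, Phase I causes $O(1)$ released periods in expectation.

Suppose $\mu_R\ne\mu_D$. The proof of Lemma 4 applies to Algorithm 2 unchanged. For a point mass, it shows that the receiver leaves Phase I only if $\tau<2K$ or $\tau/\ln\tau\le B^2/\varepsilon^2$. So Phase II lasts $O(\varepsilon^{-2}\log(4/\varepsilon))$ periods, which proves the lower bound. The upper bound is immediate.

Suppose $\mu_R=\mu_D$. In Phase II, obedience loses at most $L_0(\mu_D)$ per period in expectation. Relative to punishment, the tail is worth at least $gK/6>1$ for large $K$. So he obeys throughout Phase II, and the lower bound follows.

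For the upper bound, we use the averaging argument of Li and Lin (2026, Proposition 3). Fix any algorithm and any best response. Define
$$\bar x_t(a|\omega)=\Pr[a_t=a\mid\omega_t=\omega],\qquad S_t=L_0(\mu_D)-L(\bar x_t,\mu_D).$$
The receiver could switch to his best uninformed action from period $t$ on, so $\sum_{k\ge t}w_kS_k\ge0$ for every $t$. With the convention $1/w_0=0$,
$$\sum_tS_t=\sum_t\Big(\frac1{w_t}-\frac1{w_{t-1}}\Big)\sum_{k\ge t}w_kS_k\ge0.$$
Hence the average of the rules $\bar x_t$ is individually rational, and the designer earns at most $T\,U_{\rm IR}(\mu_D)$. ∎

The history-independent strategies analyzed by Li and Lin have limiting value $U_{\rm IR}(\mu_R)$ per period. In our model they fall short by a linear amount whenever $\mu_R\ne\mu_D$ and $U_{\rm IR}(\mu_R)<U_{\rm FB}$.

## 5 Learning at Any Discount Factor

Now let the receiver have a fixed belief $\mu_R$ and a known discount factor $\gamma<1$, and put $H=1/(1-\gamma)$. The delay method pays regret of order $H$ while it waits. But over any $n\le H$ periods the receiver is patient, so the designer can fill the wait with copies of Algorithm 1.

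The next two lemmas are versions of the threshold query and the robustification of Li and Lin (2026). The latter goes back to Zu, Iyer and Xu (2021). Appendix B proves both.

**Lemma 7.** Let $a^*_\omega\ne a^*_{\omega'}$, $\rho=\mu_R(\omega)/\mu_R(\omega')$ and $q\in[p_0,1/p_0]$. There is a scheme, independent of $\mu_R$, with a signal $s_0$ of true probability at least $p_0$ and the following property. After $s_0$, the expected advantage of $a^*_\omega$ over the best other action has the sign of $\rho-q$. Its absolute value is at least $c|\rho-q|$, for a constant $c>0$.

**Lemma 8.** For every $\hat\mu\in\mathcal P$ and $\delta>0$, there is a scheme with the following property. Whenever $\|\mu_R-\hat\mu\|_1\le\delta$, every myopic best response gives the designer at least $U_{\rm BP}(\mu_R)-O(\delta)$.

To *query* $q$ is to repeat the scheme of Lemma 7 until $s_0$ occurs. The answer is "$\rho>q$" if the receiver then plays $a^*_\omega$, and "$\rho<q$" otherwise.

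By Assumption 2, the pairs of states with different optimal actions form a connected graph. Fix a spanning tree of it. The belief $\mu_R$ is a smooth function of its ratios along the tree edges, and hence Lipschitz on $[p_0,1/p_0]^{d-1}$.

Put $\delta_0=1/p_0$ and $\delta_j=\delta_{j-1}/k_j$, where $k_1=k_2=\lceil\sqrt H\rceil$ and $k_j=2$ for $j\ge3$. Choose $m_j=O(H(j+\ln H))$ so that $H\gamma^{m_j}<c\delta_j/3$.

> **Algorithm 3.** Start with the interval $[p_0,1/p_0]$ for each tree edge. For rounds $j=1,\dots,\lceil\log_2T\rceil+2$, while time remains:
>
> 1. For each edge, query a grid of spacing $\delta_j/3$ on its interval.
> 2. Wait $m_j$ periods, or until the game ends. If $j\le2$, cut the wait into as few stretches of length at most $\lfloor H\rfloor$ as possible, and run a fresh copy of Algorithm 1 on each. If $j\ge3$, use Lemma 8 with accuracy $O(\delta_{j-1})$ and any $\hat\mu\in\mathcal P$ that fits the current intervals. Nothing that happens during a copy, or under the scheme of Lemma 8, affects later play.
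> 3. Replace each interval by the smallest closed subinterval containing all its points $\rho$ that agree with every answer at a grid point at distance at least $\delta_j/3$ from $\rho$.
>
> After the last round, use Lemma 8 with the final intervals. If no belief fits the intervals, use any scheme.

**Theorem 3.** Under Assumptions 1–3, for every $\gamma<1$ and every fixed belief, Algorithm 3 has static regret $O\big(\sqrt{H\log(eH)}+\log T\big)$.

*Proof.* An answer in round $j$ affects nothing for at least $m_j$ periods. Its effect on the receiver's continuation payoff is thus at most $H\gamma^{m_j}<c\delta_j/3$. By Lemma 7, he answers correctly whenever $|\rho-q|\ge\delta_j/3$. So the true ratios stay in the intervals.

Any two points at distance at least $\delta_j$ are separated by a grid point that is at least $\delta_j/3$ from both. They cannot both agree with its answer. So the new intervals have length at most $\delta_j$.

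Round $j$ makes $O(k_j)$ queries, each lasting at most $1/p_0$ periods in expectation. Queries therefore cost $O(\sqrt H+\log T)$ in total.

The first two waits contain $O(\log(eH))$ copies of Algorithm 1. Later play does not depend on what happens in a copy, so the receiver best responds to each copy separately. A copy of length $n\le H$ has $\gamma\ge1-1/n$, so it costs $O(R(H))$ by Theorem 1. These waits cost $O(\sqrt{H\log(eH)})$ in total.

In later waits he responds myopically. For $j\ge3$ we have $\delta_{j-1}=O(2^{-j}/H)$, so by Lemma 8 these waits cost
$$\sum_{j\ge3}O(\delta_{j-1}m_j)=O(\log(eH)).$$
The final intervals have length $O(1/T)$, so the remaining periods cost $O(1)$. ∎

## 6 The Cost of Patience: Lower Bounds on Regrets

**Theorem 4.** For each of the following statements, there are a game with two states and two actions satisfying Assumptions 1–3 and a constant $c>0$ such that the statement holds for all large $T$ and every algorithm.

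(i) For every $\gamma\ge1-1/T$, some fixed belief has static regret at least $c\sqrt{T/\log T}$.

(ii) For $\gamma=1$, some fixed belief with $\varepsilon(\mu_R)=\Theta(T^{-1/2})$ has dynamic regret at least $cT$.

Part (i) matches Theorem 1. Taken at $T=\lfloor H\rfloor$, it also shows that the dependence on $H$ in Theorem 3 is optimal up to a factor $\log H$. Part (ii) shows that the dependence on $\varepsilon$ in Theorem 2 is optimal up to its logarithm.

Both games have $\Omega=A=\{0,1\}$, $v(a,\omega)=\mathbb 1[a=\omega]$, uniform $\mu_D$ and $p_0=1/4$. Let $\mu^\beta$ be the belief that gives state 0 probability $(1+\beta)/2$, and put $\sigma_t=1-2\omega_t$. For any fixed algorithm and receiver strategy, the law of play under $\mu^\beta$ has density
$$\Lambda_\beta=\prod_{t=1}^T(1+\beta\sigma_t)$$
with respect to its law under $\mu_D$.

### 6.1 Proof of the Static Lower Bound

Let $u(a,\omega)=a$ and $\beta=1/(20\sqrt{T\ln T})$. Then $U_{\rm BP}(\mu_D)=1$. Under $\mu^\beta$, it is persuasive to recommend action 1 always in state 1 and with probability $(1-\beta)/(1+\beta)$ in state 0. Hence $U_{\rm BP}(\mu^\beta)\ge1-\beta$.

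Let $\mathrm{Reg}_0$ and $\mathrm{Reg}_\beta$ be the static regrets at $\mu_D$ and $\mu^\beta$, and let $\phi_0$ and $\phi$ be the corresponding best responses. Define
$$N=\#\{t:a_t=0\},\qquad Y=\sum_tw_t\big[v(a_t,\omega_t)-v(1,\omega_t)\big].$$
Then $|Y|\le N$, and each type maximizes his expectation of $Y$. Three inequalities follow.

- Type $\mu^\beta$ could always play 0, so $\mathbb E_D^\phi[\Lambda_\beta Y]\ge\beta T/3$.
- Type $\mu_D$ could play $\phi$, so $\mathbb E_D^\phi Y\le\mathbb E_D^{\phi_0}Y\le\mathbb E_D^{\phi_0}N=\mathrm{Reg}_0$.
- By the definition of regret, $\mathbb E_D^\phi N\le\beta T+\mathrm{Reg}_\beta$.

Under $\mu_D$, we have $|\sum_t\sigma_t|\le2\sqrt{T\ln T}$ except with probability $2/T^2$. On that event, $|\ln\Lambda_\beta|\le1/10+T\beta^2$, so $|\Lambda_\beta-1|\le1/6$. Also $\mathbb E_D(\Lambda_\beta-1)^2=(1+\beta^2)^T-1\le1$. By Cauchy–Schwarz, the exceptional event contributes at most 2 to $\mathbb E_D^\phi[|\Lambda_\beta-1|N]$. Therefore
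$$\frac{\beta T}3\le\mathbb E_D^\phi Y+\mathbb E_D^\phi\big[|\Lambda_\beta-1|N\big]\le\mathrm{Reg}_0+\frac{\beta T+\mathrm{Reg}_\beta}6+2.$$
It follows that $\max\{\mathrm{Reg}_0,\mathrm{Reg}_\beta\}\ge\beta T/7-2$. ∎

### 6.2 Proof of the Dynamic Lower Bound

Let $u=1-v$, and now let $N$ count the periods with $a_t\ne\omega_t$. The designer maximizes $N$ and the receiver minimizes it. *Type $z$* has belief $\mu^\beta$ with $\beta=z/\sqrt T$. His uninformed loss is $L_0=(1-\beta)/2\ge1/4$.

**The benchmark.** We claim that, for fixed $z\in(0,1]$ and all large $T$,
$$\mathcal U_T^{**}\ge T\,(1/2+z/100).\tag{2}$$
Let $n=\lfloor T/4\rfloor$. Say that the receiver *wins* if state 0 has a strict majority in periods $n+1,\dots,2n$. Let $q$ be the probability that type $z$ assigns to winning. The designer punishes disobedience and recommends the wrong action with the following probability, which is the same in both states:

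- $L_0+q/4$ in periods $1,\dots,n$;
- $L_0-1/4$ in periods $2n+1,\dots,3n$, if he has won;
- $0$ in the last five periods;
- $L_0$ in all other cases.

He expects the prize to repay the whole cost of the first $n$ periods. So before the last five periods, future obedience always beats punishment by at least $5L_0>1$, and he obeys.

The true probability of winning is at most $1/2$, so the designer earns at least $TL_0+n(q-\frac12)/4-5$. By the central limit theorem, $q\to\Phi(z/2)\ge1/2+z/6$, where $\Phi$ is the standard normal distribution function. This proves (2).

**Smoothness in the type.** Fix a receiver strategy, and let $m(z)$ be type $z$'s expectation of $N/T$. Expand $\Lambda_\beta$ in the orthonormal products of the $\sigma_t$. For $z\le1/2$, this gives
$$\mathbb E_D(\Lambda_\beta-1)^2\le e^{z^2}-1\le4z^2,\qquad\mathbb E_D(\Lambda_{2\beta}-2\Lambda_\beta+1)^2\le\sum_{k\ge2}\frac{(4z^2)^k}{k!}\le16z^4.$$
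Since $0\le N/T\le1$, Cauchy–Schwarz yields
$$|m(z)-m(0)|\le2z,\qquad|m(2z)-2m(z)+m(0)|\le4z^2.\tag{3}$$

**Rents accumulate across scales.** Let $J=4001$ and $z_j=2^{j-J}/1000$ for $0\le j\le J$. Let $m_j$ be the function $m$ for the best response of type $z_j$, and put $y_j=1/2-m_j(z_j)$. Each type can guarantee his uninformed loss, so $y_j\ge0$.

Suppose the dynamic regret is at most $z_0T/200$ at each of these types. Then (2) gives $m_j(0)\ge1/2+z_j/200$. Type $z_{j+1}=2z_j$ can imitate type $z_j$, so by (3),
$$y_{j+1}\ge\tfrac12-m_j(2z_j)\ge2y_j+\big(m_j(0)-\tfrac12\big)-4z_j^2\ge2y_j+\frac{z_j}{1000}.$$
Thus $y_j/z_j$ grows by at least $1/2000$ at each step, and $y_J>2z_J$. But (3) also gives $y_J\le m_J(0)-m_J(z_J)\le2z_J$, a contradiction. ∎

## 7 Discussion

A designer who knows the true distribution does not need the receiver to be impatient in order to achieve no regret. Her remaining difficulty comes from receivers who are almost right. They determine the minimax static rate, and they rule out a uniform guarantee against the dynamic benchmark.

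Our algorithms rely on commitment and on recommendations that the receiver follows only to keep his access to information. The constants are large and depend on the game. A mistaken receiver may also end up worse off, under the true distribution, than he would be with no information. This gives a reason to regulate promises of future information even when no money changes hands.

Three questions remain open. First, a factor $\log H$ separates Theorem 3 from the lower bound, and that lower bound is proved only for $T\le H$. Second, we have not characterized the dynamic benchmark for an impatient receiver or for one who learns. Third, we do not know the optimal regret when the designer must also learn the true distribution.

## A Omitted Proofs in Section 3

### A.1 Proof of Lemma 2

The first claim follows from $\mathbb E_DW_\omega=1$.

For the second, assume $\alpha>0$ and choose a state $\omega$ with $\beta:=\theta(\omega)-\mu_D(\omega)\ge\varepsilon(\theta)/(2d)$. Then
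$$\mathbb E_\theta W_\omega=(1+b\beta)^n\ge nb\beta,$$
$$\mathbb E_\theta W_\omega^2\le(1+2b\beta+b^2)^n\le(1+b\beta)^{2n}(1+b^2)^n\le n^{1/8}(\mathbb E_\theta W_\omega)^2.$$
Let $Y=\alpha W_\omega/d$ and $m=\mathbb E_\theta Y$, so that $m\ge\alpha\,\varepsilon(\theta)\sqrt{n\ln n}/(6d^2)$. By Cauchy–Schwarz, the winning probability is at least
$$\mathbb E_\theta\frac Y{1+Y}\ge\frac{m^2}{m+\mathbb E_\theta Y^2}\ge\frac m{1+n^{1/8}m}\ge\tfrac12\min\{m,n^{-1/8}\}.$$

This also gives the third claim when $\varepsilon(\theta)/(6d^2)\le n^{-1/8}$. Otherwise $\beta\ge n^{-1/8}$. For large $n$, Chebyshev's inequality shows that $\sum_i(\mathbb 1[\omega_i=\omega]-\mu_D(\omega))\ge n\beta/2$ with probability at least $1/2$. Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, on that event
$$\ln W_\omega\ge nb\beta/2-nb^2\ge\tfrac16n^{3/8}\sqrt{\ln n}-\tfrac19\ln n.$$
For $n\ge n_0(d)$, this exceeds $\ln(d/\alpha)$, so the ticket wins for sure on that event. The winning probability is then at least $1/2\ge\varepsilon(\theta)/(12d^2)$. ∎

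### A.2 Proof of Lemma 6

Put $\xi_t=\sqrt{\ln\tau/t}$, and let $\hat\theta_t$ be the empirical distribution of the first $t$ states. The term $t=0$ adds at most 2 to $X$, so we consider $t\ge1$.

*Part (a).* By Hoeffding's inequality and a union bound, with probability at least $1-2d/\tau$ we have $\|\hat\theta_t-\mu_D\|_1\le d\xi_t$ for all $t\le\tau$. Work on this event.

The likelihood of $\theta$ is proportional to $\exp(-t\,\mathrm{KL}(\hat\theta_t\|\theta))$. For $\theta\in\mathcal P$, Pinsker's inequality and the $\chi^2$ bound give
$$\tfrac12\|\hat\theta_t-\theta\|_1^2\le\mathrm{KL}(\hat\theta_t\|\theta)\le\|\hat\theta_t-\theta\|_1^2/p_0.$$
Choose $M>d$ with $(M-d)^2/2\ge(d+B)^2/p_0+1$. Every $\theta$ with $\varepsilon(\theta)>M\xi_t$ then has at most $1/\tau$ times the likelihood of every $\theta'$ with $\varepsilon(\theta')\le B\xi_\tau$. Those $\theta'$ have prior mass at least $1/B$, so
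$$\Pi_t(\varepsilon>M\xi_t)\le B/\tau.\tag{4}$$
Hence $X\le2+\sum_{t=1}^{\tau-1}(M\xi_t+2B/\tau)=O(\sqrt{\tau\ln\tau})$.

*Part (b).* Since $X\le2\tau$, we may assume that $\tau$ is large. By Markov's inequality, the set $\mathcal N=\{\varepsilon\le2B/\sqrt{\tau\ln\tau}\}$ has prior mass at least $1/2$. So part (a) applies with $2B$ in place of $B$. Let $M$ be the resulting constant. By (4), the pairs $(t,\theta)$ with $\varepsilon(\theta)>M\xi_t$ contribute $O(1)$ to $\mathbb E_DX$.

For the other pairs, let $\Lambda_t^\theta=\prod_{i\le t}\theta(\omega_i)$. By Jensen's inequality,
$$\frac{d\Pi_t}{d\Pi}(\theta)=\frac{\Lambda_t^\theta}{\int\Lambda_t^{\theta'}\,d\Pi(\theta')}\le2\int\frac{\Lambda_t^\theta}{\Lambda_t^{\theta'}}\,d\Pi(\theta'\mid\mathcal N).$$
Each of the $t$ independent factors of $\Lambda_t^\theta/\Lambda_t^{\theta'}$ has true expectation
$$\sum_\omega\frac{\mu_D(\omega)\theta(\omega)}{\theta'(\omega)}=1+\sum_\omega\frac{(\mu_D(\omega)-\theta'(\omega))(\theta(\omega)-\theta'(\omega))}{\theta'(\omega)}\le1+\frac{\varepsilon(\theta')\big(\varepsilon(\theta)+\varepsilon(\theta')\big)}{p_0}.$$
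If $\theta'\in\mathcal N$ and $\varepsilon(\theta)\le M\xi_t$, then $t\,\varepsilon(\theta')(\varepsilon(\theta)+\varepsilon(\theta'))\le2BM+4B^2$. For these pairs, therefore, $\mathbb E_D\big[\frac{d\Pi_t}{d\Pi}(\theta)\big]=O(1)$.

A given $\theta$ satisfies $\varepsilon(\theta)\le M\xi_t$ for at most $\min\{\tau,\ M^2\ln\tau/\varepsilon(\theta)^2\}$ values of $t$. So these pairs contribute at most a constant times
$$\int\min\Big\{\tau\varepsilon,\ \frac{M^2\ln\tau}\varepsilon\Big\}d\Pi\le\int\min\big\{\tau\varepsilon,\ M\sqrt{\tau\ln\tau}\big\}d\Pi=\sqrt{\frac\tau{\ln\tau}}\int\min\big\{\varepsilon\sqrt{\tau\ln\tau},\ M\ln\tau\big\}d\Pi.$$
For large $\tau$ we have $M\ln\tau\le\tau^{1/8}$, so the last integral is at most $B$. ∎

## B Omitted Proofs in Section 5

### B.1 Proof of Lemma 7

For $z\ge0$, define
$$h(z)=\min_{a\ne a^*_\omega}\Big\{v(a^*_\omega,\omega)-v(a,\omega)+z\big[v(a^*_\omega,\omega')-v(a,\omega')\big]\Big\}.$$
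This function is concave, has $h(0)\ge G$, and is negative for large $z$. It therefore has a unique zero $\zeta>0$. By concavity, $h(z)$ has the sign of $\zeta-z$, and $|h(z)|\ge G|1-z/\zeta|$.

Send $s_0$ with probability $1/(1+\zeta q)$ in state $\omega$, with probability $\zeta q/(1+\zeta q)$ in state $\omega'$, and never in other states. Its true probability is at least $p_0$.

After $s_0$, the receiver's odds of $\omega'$ against $\omega$ are $z=\zeta q/\rho\le\zeta/p_0^2$. The advantage of $a^*_\omega$ is $h(z)/(1+z)$. The claim follows with $c=Gp_0/(1+\zeta/p_0^2)$. ∎

### B.2 Proof of Lemma 8

For $a\ne a'$, call $\sum_\omega\theta(\omega)x(a|\omega)[v(a,\omega)-v(a',\omega)]$ a *slack* of $x$ under $\theta$. Slacks are linear in $x$ and 1-Lipschitz in $\theta$.

Let $x'$ maximize $U$ among the rules whose slacks under $\hat\mu$ are all at least $-\delta$. Every rule that is persuasive under $\mu_R$ qualifies, so $U(x')\ge U_{\rm BP}(\mu_R)$.

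Let $x^\circ$ pick each action $a$ in state $\omega$ with probability $p_0\nu_a(\omega)/(|A|\hat\mu(\omega))$, and give the remaining probability to $a^*_\omega$. Its slacks under $\hat\mu$ are at least $D'=p_0D/|A|$.

If $3\delta>D'$, the lemma is trivial. Otherwise, mix $x^\circ$ into $x'$ with weight $3\delta/D'$, and signal only the recommended action. All slacks of the mixture are at least $2\delta$ under $\hat\mu$, and hence at least $\delta$ under $\mu_R$. Obedience is then the unique myopic best response, and the designer earns at least $U_{\rm BP}(\mu_R)-3\delta/D'$. ∎
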